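# A Sharp $K^2\log p$ Limit for DAG Selection with Log-Concave Errors Gaussian to Order $K-1$

Claude

*Autonomous unpublished manuscript*

## 1 Notation

For a DAG on a set $V$ of $p$ nodes, let

$$Y_i=\sum_{j\in\mathrm{pa}(i)}\beta_{ij}Y_j+\sigma_i\epsilon_i,\qquad \Sigma=\mathbb E(YY^T),$$

where the $\epsilon_i$ are independent with mean 0 and variance 1. Write $Y_{i.C}$ for the least squares residual of $Y_i$ on $Y_C$. For $K\ge3$, put

$$\tau_{i.C\to j}=\mathbb E(Y_{i.C}^{K-1}Y_j)\,\mathbb E(Y_{i.C}^2)-\mathbb E(Y_{i.C}^K)\,\mathbb E(Y_{i.C}Y_j).$$

The *$\tau$ algorithm* repeatedly moves one node from the unordered set $\Psi$ to the ordered list $\Omega$. It chooses the $i$ minimizing $\min_C\max_{j\in\Psi\setminus i}|\hat\tau_{i.C\to j}|$, where $C\subseteq\Omega$, $|C|=\min(J,|\Omega|)$, and $\hat\tau$ uses sample moments.

Let $\varphi$ be the standard normal density. Let $\mathcal L_K$ be the set of log-concave densities whose first $K-1$ moments equal those of $\varphi$. For $f\in\mathcal L_K$, define

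$$d=f-\varphi,\qquad \eta(f)=\int x^Kd(x)\,dx,\qquad D(f)=\int f\log(f/\varphi).$$

Thus $D(f)$ is the negentropy of $f$.

Fix $J\ge1$, $M\ge3$ and $0<b\le3/5$. The class $\mathcal M_p(f)$ contains the models in which

1. every $\epsilon_i$ has density $f$,
2. every node has at most $J$ parents,
3. the eigenvalues of $\Sigma$ lie in $[1/M,M]$,
4. every edge has $|\beta_{ij}|\ge b$.

Let $N(f)$ be the infimum of those $a>0$ for which some estimator finds a topological ordering from $\lceil a\log p\rceil$ independent observations, with probability tending to 1 uniformly over $\mathcal M_p(f)$. The estimator may know $f$, and $\inf\emptyset=\infty$.

In Theorems 1 and 2 and their proofs, $p\to\infty$ first. The symbols $O$ and $o$ then refer to $K\to\infty$ and are uniform over $f\in\mathcal L_K$. A term $O(K^{-\infty})$ is smaller than every fixed negative power of $K$, and $c>0$ is a constant that may change between uses. Fourier transforms are $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$.

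## 2 Sample Size and Non-Gaussianity

The $\tau$ algorithm comes from the manuscript *High Dimensional Non-Gaussian DAG Selection* (2017); see also Wang and Drton (2020). Its identifiability proof uses errors that look Gaussian until order $K$. Its consistency proof assumes log-concavity and $n\gg(\log p)^{2K}$.

Together, these two properties limit what any estimator can achieve.

**Theorem 1.** *Uniformly over $f\in\mathcal L_K$, as $K\to\infty$,*

$$\frac1{N(f)}=D(f)+o(K^{-2}).$$

*Moreover,*

$$\inf_{f\in\mathcal L_K}N(f)=\Big(\frac{360}{\pi^4}+o(1)\Big)K^2,$$

*and the same holds if the infimum is restricted to $\eta(f)\neq0$.*

For large $K$, every such error law therefore requires at least about $3.7K^2\log p$ observations, and the best ones require no more. The constant comes from the following extremal result, which responds to the manuscript's request for an explicit measure of non-Gaussianity.

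**Theorem 2.** *As $K\to\infty$,*

$$\sup_{f\in\mathcal L_K}D(f)=\Big(\frac{\pi^4}{360}+o(1)\Big)K^{-2}.$$

For the $\tau$ algorithm itself, the exponent $2K$ can be lowered to $K$ and no further.

**Theorem 3.** *Fix $K\ge3$. Consider the assumptions*

1. *the errors are log-concave and every node has at most $J$ parents,*
2. *$\Sigma_{ii}\le M$ for all $i$, and $\lambda_{\min}(\Sigma)\ge1/M$,*
3. *$|\tau_{i.C\to j}|>\gamma$ whenever $j\in\mathrm{pa}(i)$, $|C|\le J$ and $C\cap(\mathrm{de}(i)\cup\{i,j\})=\emptyset$.*

*(1) For fixed $\gamma>0$ there is $a_1$ such that, under these assumptions, the $\tau$ algorithm succeeds with probability tending to 1 if $n\ge a_1(\log p)^K$.*

*(2) There are $f\in\mathcal L_K$, $\gamma>0$, and models in $\mathcal M_p(f)$ satisfying these assumptions with the following property. For every sufficiently small $a_0>0$, the algorithm fails with probability tending to 1 at $n=\lceil a_0(\log p)^K\rceil$.*

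The closest statistical result is that of Oh, Han and Park (2025), who obtain the optimal order $J\log(p/J)$ for sub-Gaussian errors. Their later lower bounds for models with feedback (2026) use one fixed error law. Theorem 1 instead covers every law in $\mathcal L_K$ and determines the leading constant. Negentropy is a standard contrast for independent components (Comon 1994) and for causal direction (Hyvärinen and Smith 2013).

That the supremum in Theorem 2 tends to zero follows from known convergence results for log-concave laws (Cule and Samworth 2010; Meckes and Meckes 2014). Eskenazis, Nayar and Tkocz (2018) study the related log-concave moment problem. I know of no earlier determination of the rate or the constant.

Theorem 2 is proved in Sections 3–6, Theorem 1 in Sections 7–10, and Theorem 3 in Section 11.

## 3 Characteristic function

Matching moments removes the low frequencies from $d$. The argument is the usual error estimate for Lanczos approximations of an exponential.

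**Lemma 1.** *Fix $\theta\in(0,1)$ and a smooth compactly supported function $\chi$. Then $\hat d(\xi)$ and $\widehat{\chi d}(\xi)$ are $O(K^{-\infty})$, uniformly for $|\xi|\le\theta\sqrt{2K}$.*

*Proof.* Let $m=\lfloor(K-3)/2\rfloor$. The normalized Hermite polynomials $h_0,\dots,h_{m+1}$ are orthonormal under both $\varphi$ and $f$. Set

$$a_k(t)=e^{-t^2/2}\frac{(it)^k}{\sqrt{k!}},\qquad U_t=\sum_{k\le m}a_k(t)h_k.$$

The recurrence $xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ gives

$$\partial_tU_t-ixU_t=i\sqrt{m+1}\,(a_{m+1}h_m-a_mh_{m+1}),\qquad U_0=1.$$

With $y=t^2/k$ we have $|a_k(t)|^2\le(ye^{1-y})^k$. This is at most $e^{-cK}$ when $k\in\{m,m+1\}$ and $t^2\le\theta^2K/2$. Integrating $\partial_t(e^{-itx}U_t)$ shows that $U_t-e^{itx}$ is $O(K^{-\infty})$ in both $L^2(f)$ and $L^2(\varphi)$.

Since $\int U_t^2f=\int U_t^2\varphi$, it follows that $\hat d(2t)=O(K^{-\infty})$.

Finally, $\widehat{\chi d}=\hat\chi*\hat d/(2\pi)$, where $|\hat d|\le2$ and $\hat\chi$ decays rapidly. Apply the first claim with a slightly larger $\theta$. □

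## 4 Pointwise error

**Lemma 2.** *Let $A=4\sqrt{\log K}$. For large $K$,*

1. *$d'=o(1)\varphi$ almost everywhere on $[-A,A]$, and $d''\le(1+o(1))\varphi$ there as measures,*
2. *$|d|\le c_0\varphi/K$ on $[-A,A]$, with $c_0$ absolute,*
3. *$\int_{|x|>A}|x|^j(f+\varphi)=O(K^{-7})$ for each fixed integer $j\ge0$.*

*Proof.* Choose an even nonnegative Schwartz function $w$ with integral 1 and with $\hat w$ supported in $[-1,1]$. Put $w_K(y)=\sqrt K\,w(\sqrt Ky)$ and $\delta=K^{-1/4}$. Lemma 1 and the decay of $w$ give, uniformly in $x$,

$$\int_{-\delta}^{\delta}w_K(y)\,d(x+y)\,dy=O(K^{-\infty}),\qquad \int_{-\delta}^\delta w_K=1-O(K^{-\infty}).\tag{1}$$

On $[-A-6,A+6]$ we have $\varphi\ge K^{-9}$, and $\varphi$ changes by a factor $1+O(K^{-1/5})$ over distances $O(\delta)$.

Statement 1: By (1), every subinterval of length $2\delta$ contains a point with $f/\varphi\ge1-K^{-1/5}$ and a point with $f/\varphi\le1+K^{-1/5}$. Taking points of the first kind on both sides of $x$, unimodality gives

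$$f(x)\ge(1-O(K^{-1/5}))\varphi(x),\qquad |x|\le A+5.$$

For $|x|\le A+4$, take a point $y$ of the second kind within $\delta$ of $x$. The inequality $f(x)f(2y-x)\le f(y)^2$ gives the corresponding upper bound. Hence $\log f=\log\varphi+O(K^{-1/5})$ there.

By concavity, difference quotients with step $K^{-1/10}$ show that $(\log f)'=-x+O(K^{-1/10})$ for $|x|\le A+3$. Since $f''\le f\,((\log f)')^2$ and $\varphi''=(x^2-1)\varphi$, Statement 1 holds on this larger interval.

Statement 2: For $|x|\le A+2$, the function $q(y)=d(x+y)-\varphi(x)y^2$ is concave on $[-\delta,\delta]$. Jensen's inequality and (1) give

$$d(x)\ge-O(\varphi(x)/K).\tag{2}$$

Now let $|x|\le A$ and $|y|\le K^{-1/2}$. From $2q(y)\ge q(0)+q(2y)$ and (2),

$$d(x+y)\ge d(x)/2-O(\varphi(x)/K).$$

Insert this in (1), and use (2) for the remaining $y$. Since $\int_{-1}^1w>0$, we obtain $d(x)\le O(\varphi(x)/K)$.

Statement 3: Let $\ell=\lfloor A^2/2\rfloor$. The moment of order $2\ell+2j$ is Gaussian, so the integral is at most

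$$2(2\ell+2j-1)!!\,A^{-2\ell}=O((\log K)^je^{-\ell})=O(K^{-7}).\qquad\square$$

In particular, $\int(1+|x|)|d|=O(1/K)$.

Consider the integrand $f\log(f/\varphi)-f+\varphi$. On $[-A,A]$ it equals $(1+O(1/K))d^2/(2\varphi)$. Outside that interval $f\le1$ by unimodality, so the integrand lies between 0 and $(1+x^2)f+\varphi$. For fixed $T$, with $\kappa_T=\int_{|x|>T}\varphi$, we conclude that

$$2D(f)=\int_{-A}^A\frac{d^2}\varphi+o(K^{-2}),\qquad \int_{T<|x|\le A}\frac{d^2}\varphi\le\frac{c_0^2\kappa_T}{K^2}.\tag{3}$$

From now on, $\zeta$ is a fixed smooth compactly supported function with $0\le\zeta\le1$ and $\zeta=1$ on $[-T,T]$. Error terms may depend on $T$, which is sent to infinity last.

## 5 Negentropy bound

The kernel below comes from the band-limited majorant of $|x|^3$. Such majorants are due to Littmann (2006), and the related pointwise inequalities to Hörmander (1954). The required properties can be checked directly.

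**Lemma 3.** *There is an even, continuous, integrable $\Phi\ge0$ with $\int\Phi=1/720$ and $\hat\Phi(\xi)=-\xi^{-4}$ for $|\xi|\ge2\pi$.*

*Proof.* Let $S(z)=\sum_{m\ge1}(z+m)^{-2}$, and define the entire function

$$F(z)=\frac{z^3}{12}+\frac{\sin^2\pi z}{6\pi^2}\Big(z^2-\frac z2+\frac16-z^3S(z)\Big).$$

The identity $S(z)+S(-z)=\pi^2/\sin^2\pi z-z^{-2}$ shows that $F$ is even. Since $S$ is bounded for $\operatorname{Re}z\ge0$, $|F(z)|$ is at most a constant times $(1+|z|)^3e^{2\pi|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, $\hat F$ is supported in $[-2\pi,2\pi]$.

Set $\Phi(x)=F(x)-|x|^3/12$. The classical trigamma bounds

$$0<\frac1x-\frac1{2x^2}+\frac1{6x^3}-S(x)<\frac1{30x^5},\qquad x>0,$$

show that $\Phi$ is nonnegative and decays like $x^{-2}$. The fourth derivative of $|x|^3/12$ is the unit mass at 0, so $\xi^4\hat\Phi(\xi)=-1$ for $|\xi|\ge2\pi$.

Since $\Phi$ vanishes on the integers, Poisson summation gives $\int\Phi=2\sum_{j\ge1}(2\pi j)^{-4}=1/720$. □

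**Lemma 4.** *$D(f)\le(\pi^4/360+o(1))K^{-2}$ for $f\in\mathcal L_K$.*

*Proof.* Fix $\theta<1$. Put $\Delta=2\pi/(\theta\sqrt{2K})$, $\Phi_\Delta(x)=\Delta^3\Phi(x/\Delta)$, and $u=\zeta d/\sqrt\varphi$. Then $\hat\Phi_\Delta(\xi)=-\xi^{-4}$ for $|\xi|\ge\theta\sqrt{2K}$. Lemma 1 and Plancherel's identity give

$$\int u^2=-\langle u'',\Phi_\Delta*u''\rangle+O(K^{-\infty}).$$

Let $\chi$ be a fixed smooth nonnegative bump equal to 1 on the support of $\zeta$. By Lemma 2, there are numbers $\alpha_K\to0$ such that

$$u''\le\psi:=\zeta\sqrt\varphi+\alpha_K\chi.$$

Thus $\mu=\psi-u''$ is a nonnegative measure, and $\langle\mu,\Phi_\Delta*\mu\rangle\ge0$. Expanding this inequality gives

$$\begin{aligned}-\langle u'',\Phi_\Delta*u''\rangle&\le\langle\psi,\Phi_\Delta*\psi\rangle-2\langle\psi'',\Phi_\Delta*u\rangle\\&\le\frac{\Delta^4}{720}\big(\|\psi\|_2^2+2\|\psi''\|_2\|u\|_2\big).\end{aligned}$$

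Here $\|\psi\|_2^2\le1+o(1)$, $\|\psi''\|_2=O(1)$ and $\|u\|_2=o(1)$. Therefore

$$\int_{-T}^T\frac{d^2}{\varphi}\le\frac{\pi^4+o(1)}{180\,\theta^4K^2}.$$

Apply (3), and then let $\theta\to1$ and $T\to\infty$. □

## 6 Extremal errors

**Lemma 5.** *There are $f_K\in\mathcal L_K$ with $\eta(f_K)\ne0$ and $K^2D(f_K)\to\pi^4/360$.*

*Proof.* Fix $\theta<1$ and an integer $L\ge2$. Let $\omega=\sqrt{2K}/\theta$ and

$$q(x)=2\theta\sum_{j=1}^{L-1}\Big(1-\frac jL\Big)\frac{\cos(j\omega x)}{(j\omega)^2}.$$

Then $q=O(1/K)$, and positivity of the Fejér kernel gives $q''\le\theta$.

Let $e_k$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Each is a polynomial of degree $k$ times $e^{-x^2/2}$. They satisfy $|\hat e_k|=\sqrt{2\pi}|e_k|$, $|e_k|\le1$ and $|e_k''|=O(k+1)$. For $t>0$, Mehler's formula reads

$$\sum_ke^{-2tk}e_k(\xi)^2=\frac{e^{-\xi^2\tanh t}}{\sqrt{\pi(1-e^{-4t})}}.$$

Choose $t$ with $\tanh t>\theta^2t$. Then $e_k(\xi)$ is exponentially small in $K$ for $k\le K$ and $|\xi|\ge\omega$. Hence so is $\int qe_k$. Define

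$$r=K^{-5}e_K-\sum_{k\le K}\Big(\int qe_k\Big)e_k,\qquad f=\varphi\,(1+q+r).$$

The function $q+r$ is orthogonal to $e_0,\dots,e_{K-1}$ but not to $e_K$. So $f$ has exactly the Gaussian moments of orders $0,\dots,K-1$, and $\eta(f)\neq0$.

Also $|r|+|r''|=O(K^{-4})$. For large $K$, $f$ is therefore positive, and

$$(\log f)''\le-1+\frac{q''+r''}{1+q+r}\le-1+\theta+o(1)<0.$$

Finally,

$$D(f)=\frac12\int q^2\varphi+o(K^{-2})=\frac{\theta^6}{4K^2}\sum_{j<L}\frac{(1-j/L)^2}{j^4}+o(K^{-2}).$$

Let $\theta\to1$ and $L\to\infty$ sufficiently slowly, and use $\sum j^{-4}=\pi^4/90$. □

Lemmas 4 and 5 prove Theorem 2.

## 7 Pairwise decision

Both halves of Theorem 1 use the truncated, linearized likelihood ratio

$$g=\zeta d/\varphi,\qquad \nu=\int g(x)\,d(x)\,dx.$$

By (3), $|\nu-2D(f)|\le(c_0^2\kappa_T+o(1))K^{-2}$. Also $\int g^2\varphi\le\nu$.

**Lemma 6.** *We have $\|g\|_\infty=O(1/K)$, and $g$ has Lipschitz constant $O(K^{-1/2})$. For standard normal $Z$ and fixed $c>0$,*

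$$\sup_{y\in\mathbb R,\ |t|\ge c}|\mathbb Eg(y+tZ)|=O(K^{-\infty}).\tag{4}$$

*Proof.* Lemma 2 gives the first bound and $g''\le O(1)$. Hence $g(x+y)\le g(x)+g'(x)y+O(y^2)$ wherever $g'(x)$ exists. Taking $y=\pm K^{-1/2}$ bounds $g'$.

The expectation in (4) is bounded by $\int|\hat g(\xi)|e^{-c^2\xi^2/2}\,d\xi$. This is $O(K^{-\infty})$ by Lemma 1. □

**Lemma 7.** *$1/N(f)\le D(f)+o(K^{-2})$.*

*Proof.* Let $\rho=3/5$ and $\sigma=4/5$. Let $P$ be the density of $(\epsilon_1,\rho\epsilon_1+\sigma\epsilon_2)$, and let $Q(x,y)=P(y,x)$ be the density with the edge reversed. Their common covariance matrix has eigenvalues $2/5$ and $8/5$. Let $G$ be the centered Gaussian density with this covariance.

Under $G$, the variables

$$Z_1=x,\quad Z_2=(y-\rho x)/\sigma,\quad Z_3=y,\quad Z_4=(x-\rho y)/\sigma$$

are standard normal, with pairwise correlations at most $4/5$ in absolute value. With $s=\sqrt{f/\varphi}-1$,

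$$\sqrt{P/G}-\sqrt{Q/G}=(1+s(Z_1))(1+s(Z_2))-(1+s(Z_3))(1+s(Z_4)).$$

The two product terms involve independent factors, so by Lemma 2 they have $L^2(G)$ norm $O(K^{-2})$. The same lemma gives

$$\int(s-g/2)^2\varphi\le(4c_0^2\kappa_T+o(1))K^{-2}.$$

By conditioning and (4), the four variables $g(Z_k)$ are pairwise orthogonal up to $O(K^{-\infty})$. Letting $T\to\infty$ now yields $\int(\sqrt P-\sqrt Q)^2\le2D(f)+o(K^{-2})$. Hence

$$B:=-\log\int\sqrt{PQ}\le D(f)+o(K^{-2}).$$

We use Chernoff's change of measure. The Bayes error for deciding between $P$ and $Q$ from $n$ observations is

$$\mathrm{err}_n=\tfrac12e^{-nB}\,\mathbb Ee^{-|S_n|/2},$$

where $S_n$ is a sum of $n$ independent copies of $\log(P/Q)$ under the density proportional to $\sqrt{PQ}$. The summands are symmetric. They have finite variance because $\sqrt{PQ}\log^2(P/Q)\le4(P+Q)$. By Jensen's inequality, $\mathrm{err}_n\ge\frac12e^{-nB-c_f\sqrt n}$.

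Take $\lfloor p/2\rfloor$ disjoint pairs and orient each by an independent fair coin, adding an isolated node if $p$ is odd. All the resulting models belong to $\mathcal M_p(f)$. A correct ordering determines every orientation, so the average success probability is at most $(1-\mathrm{err}_n)^{\lfloor p/2\rfloor}$. For $n=\lceil a\log p\rceil$ with $aB<1$, this tends to zero. Thus $1/N(f)\le B$. □

In these models, every edge $j\to i$ and every $C$ avoiding $i,j$ satisfy

$$\tau_{i.C\to j}=\eta(f)\,\rho\sigma^2(\rho^{K-2}-\sigma^{K-2}).\tag{5}$$

When $\eta(f)\ne0$, they therefore meet the assumptions of Theorem 3 with a margin independent of $p$.

## 8 Algorithm

The following estimator attains the bound of Lemma 7.

1. Set aside $\lceil K^{3/2}\log p\rceil$ observations. Estimate each entry of $\Sigma$ by the median of $\lceil24\log p\rceil$ block means, giving $\hat\Sigma$.
2. For each $i$ and $C\subseteq V\setminus i$ with $|C|\le J$, compute from $\hat\Sigma$ the standardized residual
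$$R_{i.C}=(Y_i-\hat\beta_{i.C}^TY_C)/\hat\sigma_{i.C}.$$
Call $(i,C)$ *admissible* if every entry of $\hat\beta_{i.C}$ has absolute value at least $b/2$.
3. Call $(C_i)_{i\in V}$ *feasible* if every $(i,C_i)$ is admissible and the residuals of distinct nodes have $\hat\Sigma$-covariance at most $K^{-1/2}$ in absolute value.
4. Choose the feasible family maximizing the average of $\sum_ig(R_{i.C_i})$ over the other $n_2$ observations. Return an ordering of the graph with parent sets $C_i$.

If a step is undefined, the output is arbitrary.

## 9 Regression coefficients

Put $\delta=K^{-3/4}$. For $K\ge5$ we have $\mathbb E(Y_iY_j)^2\le3M^2$. The inequalities of Chebyshev and Hoeffding show that each entry of $\hat\Sigma-\Sigma$ is $O(\delta)$, except with probability $p^{-3}$. Condition on a first subsample for which all these bounds hold.

The $L^2$ norm of a linear form in $Y$ is comparable to the Euclidean norm of its coefficients, and $\sigma_i^2\in[1/M,M]$. So every $R_{i.C}$ has bounded coefficients and variance $1+O(\delta)$. The form $\hat\epsilon_i=R_{i.\mathrm{pa}(i)}$ is within $O(\delta)$ of $\epsilon_i$ in $L^2$. In particular, the true parent sets are feasible for large $K$.

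Call $R_{i.C}$ *wrong* if $(i,C)$ is admissible and $C\ne\mathrm{pa}(i)$.

**Lemma 8.** *For large $K$, with constants depending only on $J,M,b$,*

1. *a wrong residual has absolute correlation at most $1-c$ with every $\epsilon_z$,*
2. *each node belongs to $\{i\}\cup C$ for only $O(1)$ admissible pairs $(i,C)$,*
3. *there is a graph $\Gamma$ on $V$ of bounded degree in which, for every feasible family, the set $\{i:C_i\neq\mathrm{pa}(i)\}$ induces a subgraph without isolated vertices.*

*Proof.* Statement 1: Let $R=R_{i.C}$ be wrong. It suffices to bound $\|R\pm\epsilon_z\|_2$ from below. There are three cases.

- If $z=i$, the two forms have different supports, and all their nonzero coefficients are bounded away from zero.
- If $z\notin C\cup\{i\}$, only $\epsilon_z$ involves $Y_z$.
- If $z\in C$, then $\mathrm{Cov}(R,Y_z)=O(\delta)$, whereas $\mathrm{Cov}(\epsilon_z,Y_z)=\sigma_z$.

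Statement 2: Join $j$ and $l$ when $|\Sigma_{jl}|\ge t$. This graph has degree at most $M^2/t^2$. Suppose $\{i\}\cup C$ is disconnected in it. In the corresponding submatrix of $\Sigma$, set to zero the entries between the component of $i$ and the other nodes. The eigenvalues stay in $[1/M,M]$, and the regression coefficients of those other nodes become zero.

Their estimated coefficients are therefore $O(t+\delta)$, which is below $b/2$ for a small constant $t$. Thus admissible pairs form connected sets of at most $J+1$ nodes, and the count follows.

Statement 3: Each node $j$ has at most $M^2/b^2$ children, since

$$\sum_{z\in\mathrm{ch}(j)}\beta_{zj}^2/\sigma_z^2\le(\Sigma^{-1})_{jj}\le M.$$

For a wrong $R=R_{i.C}$, consider

$$R-\mathrm{Cov}(R,\epsilon_i)\epsilon_i=\sum_{z\ne i}\mathrm{Cov}(R,\epsilon_z)\epsilon_z.$$

The left side has norm at least $c$ and involves at most $2J+1$ variables. So its coefficient on some $Y_j$ is bounded away from zero. On the right, only $z=j$ and the children of $j$ contribute to that coefficient. Hence $|\mathrm{Cov}(R,\epsilon_z)|\ge c_1$ for some $z\ne i$ and a constant $c_1>0$.

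Join $i$ to $z\neq i$ in $\Gamma$ whenever some wrong $R_{i.C}$ satisfies this inequality. Each residual creates $O(1)$ edges, since $\sum_z\mathrm{Cov}(R,\epsilon_z)^2\le2$.

Conversely, fix $z$. Any residual that creates an edge to $z$ involves a $Y_j$ with $|\mathrm{Cov}(Y_j,\epsilon_z)|\ge c$. There are $O(1)$ such $j$, since $\sum_j\mathrm{Cov}(Y_j,\epsilon_z)^2\le M$. By Statement 2, $\Gamma$ has bounded degree.

Finally, a feasible family containing $R$ cannot have $C_z=\mathrm{pa}(z)$, because this would give $c_1\le K^{-1/2}+O(\delta)$. □

## 10 Algorithm Correctness

**Lemma 9.** *$1/N(f)\ge D(f)-o(K^{-2})$.*

*Proof.* A graph without isolated vertices can be partitioned into stars with at least two vertices, by taking a minimal edge cover. By Lemma 8, the wrong nodes of any feasible family split into such stars of $\Gamma$. There are only $O(p)$ possibilities for a star $W$ together with its wrong residuals $(R_i)_{i\in W}$.

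It suffices to show that, for each possibility, the sample average of

$$X=\sum_{i\in W}\big(g(\hat\epsilon_i)-g(R_i)\big)$$

is positive. The true parent sets then have strictly the largest score. Note that $2\le|W|=O(1)$ and $|X|=O(1/K)$.

*Correct residuals.* Write $\hat\epsilon_i=t\epsilon_i+H$, where $H$ is independent of $\epsilon_i$ and $|t-1|+\|H\|_2=O(\delta)$. By Lemma 6,

$$\begin{aligned}\mathbb Eg(\hat\epsilon_i)&=\mathbb E\int g(tx+H)\,d(x)\,dx+O(K^{-\infty})\\&=\nu+O(K^{-1/2}\delta K^{-1})=\nu+o(K^{-2}).\end{aligned}$$

*Wrong residuals.* By Lemma 8, no single error carries more than a fraction $1-c$ of the variance of $R_i$. Divide the errors into two groups to write $R_i=t_1F_1+t_2F_2$, where $F_1,F_2$ are independent with variance 1 and $t_1,t_2\ge c$.

Independent sums preserve log-concavity and the matching of Gaussian moments. So the densities $\varphi+d_1$ and $\varphi+d_2$ of $F_1,F_2$ lie in $\mathcal L_K$. Expand their product. By (4), each term containing $\varphi$ is negligible, and therefore

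$$|\mathbb Eg(R_i)|\le\|g\|_\infty\|d_1\|_1\|d_2\|_1+O(K^{-\infty})=O(K^{-3}).$$

*Second moment.* Let $F,F'$ be two distinct forms among those appearing in $X$. By feasibility and Lemma 8, their absolute correlation is at most $1-c$. The pair is log-concave and has Gaussian mixed moments below order $K$.

Its total variation distance from the Gaussian with the same covariance tends to zero uniformly. To see this, pass along any sequence with $K\to\infty$ to a subsequence on which the covariances converge. The method of moments gives weak convergence to a nonsingular Gaussian. Weak convergence of log-concave densities to a density implies convergence in total variation (Cule and Samworth 2010, Proposition 2).

Lemma 6 now gives $\mathbb Eg(F)g(F')=o(K^{-2})$ and $\mathbb Eg(F)^2\le\nu+o(K^{-2})$.

Combining the three calculations,

$$\mathbb EX=|W|\nu+o(K^{-2}),\qquad \mathbb EX^2\le2|W|\nu+o(K^{-2}).$$

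Consequently

$$\mathbb Ee^{-X/2}\le1-|W|\nu/4+o(K^{-2})\le e^{-\lambda},\qquad \lambda=\nu/2-o(K^{-2}).$$

Markov's inequality and a union bound give failure probability $O(pe^{-n_2\lambda})$. If $\lambda>0$, then $N(f)\le K^{3/2}+1/\lambda$. Since $\lambda=O(K^{-2})$, this gives $1/N(f)\ge\lambda-O(K^{-5/2})$. The same inequality is trivial if $\lambda\le0$. Let $T\to\infty$. □

Lemmas 7 and 9 give the first assertion of Theorem 1. The rest follows from Lemmas 4 and 5.

## 11 High Dimensional Consistency of the $\tau$ Algorithm

Here $K$ is fixed and all limits are as $p\to\infty$. We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) in the following form. If $k\ge1$ and $P(|X|>x)\le2e^{-(x/L)^{1/k}}$, then the mean of $n$ independent copies satisfies

$$P\Big(|\bar X-\mathbb EX|>c_kL\big(\sqrt{t/n}+t^k/n\big)\Big)\le2e^{-t}.\tag{6}$$

Log-concave variables have exponential tails. So (6) applies to monomials in $Y$ of degree at most $k$, and to their absolute values.

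*Proof of Theorem 3.* Statement (1): By Lemma 3 of Wang and Drton (2020), there is a constant $\delta_1>0$ such that all $|\hat\tau-\tau|<\gamma/2$ whenever all sample moments of degree at most $K$ have error below $\delta_1$. At each step, roots then have statistic below $\gamma/2$ and other nodes have statistic above $\gamma/2$. Apply (6) with $t=(K+1)\log p$ to these $O(p^K)$ moments.

Statement (2): Continue $\log\varphi$ along its tangent lines outside $[-T,T]$. As $T\to\infty$, the moments of orders $0,\dots,K$ of the resulting function approach the Gaussian ones. Add a small combination of smooth functions supported in $[-1,1]$ and dual to $1,x,\dots,x^K$. This makes the moments below order $K$ exact and the $K$th different.

Since $(\log\varphi)''=-1$, a sufficiently small correction preserves log-concavity. For a fixed large $T$, we obtain $f\in\mathcal L_K$ with $\eta(f)\ne0$ and $f(x)\ge ce^{-T|x|}$.

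Use the disjoint pairs $u\to v$ from Lemma 7. They satisfy the assumptions by (5). Let $\alpha=1/(4T)$, and call a pair *exceptional* if its first observation has

$$\alpha\log p\le Y_u\le\alpha\log p+1,\qquad |Y_v|\le1.$$

Each pair is independently exceptional with probability at least $cp^{-7/16}$. So with probability tending to 1 there are two exceptional pairs. Let $u\to v$ and $u'\to v'$ be the first two. Their other observations are still independent draws from the model. The following estimates hold with probability tending to 1.

By (6), the sample covariance has entrywise error $o(1)$, and all columns have bounded empirical $L^K$ norm. If $i$ is one of the four nodes and $C$ avoids all four, the fitted regression coefficients are $o(1)$. Hölder's inequality then gives, uniformly in $C$ and $j$,

$$\hat\tau_{i.C\to j}=\hat\tau_{i.\emptyset\to j}+o(1).$$

The sample moments of $Y_v$ through order $2K$ converge to their population values. By Cauchy–Schwarz, $\max_j|\hat\tau_{v.\emptyset\to j}|\le B_0$, where $B_0$ does not depend on $a_0$.

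The first observation contributes $\alpha^K/a_0+o(1)$ to the sample mean of $Y_u^{K-1}Y_{u'}$, and the others contribute $o(1)$. The sample means of $Y_u^2$, $Y_u^K$ and $Y_uY_{u'}$ are $1+o(1)$, $O(1)$ and $o(1)$. Hence

$$\hat\tau_{u.\emptyset\to u'}=\alpha^K/a_0+o(1),$$

and the same holds with $u$ and $u'$ exchanged.

Suppose $a_0<\alpha^K/B_0$. While all four nodes are unordered, $v$ has a smaller statistic than both $u$ and $u'$. The first of the four to be selected is therefore $v$ or $v'$, and it precedes its parent. □

## 12 Refinements and scope

- **Choice of $K$.** By Theorem 2, a standardized log-concave error with negentropy $D>0$ has a non-Gaussian moment of order at most $(\pi^2/\sqrt{360}+o(1))D^{-1/2}$ as $D\to0$. The constant is sharp.

- **Role of log-concavity.** Taking $q=\frac12\cos(\omega x)$ in Lemma 5 still matches $K-1$ moments, but leaves $D(f)$ bounded away from zero. Moment matching alone therefore does not imply Theorem 2.

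- **Computation.** Step 4 in Section 8 is a global search. One can instead maximize the score separately at each node over its admissible sets, in time polynomial in $p$. The proof of Lemma 9 applies with $|W|=1$, at the cost of a factor 2 in sample size.

- **Variants of the $\tau$ algorithm.** The proof of Theorem 3 also covers the max-min statistic and the running minimum used in the manuscript.

- **Limits of Theorem 1.** The attaining estimator knows the common error density and uses both eigenvalue bounds. The lower bound carries over to any larger class. The error terms are asymptotic in $K$, so the theorem gives no numerical threshold for $K=3$ or $4$.
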